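\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\RH}{\mathrm{RH}}
\begin{document}

\title{How Far a Receding Horizon Controller Must Look Ahead for Persistent
Monitoring on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study receding horizon control, without a terminal cost, of one unit-speed
agent that monitors $M$ points on a segment of length $L$. The controller
minimizes accumulated uncertainty exactly over a window of length $H$ and
re-plans every $h\le H$ time units. For $M\ge33$ and $0<\delta\le1/2$, we give
an instance of load $1-\delta$ on which uncertainty diverges for every $h$
unless $H=\Omega(ML/\delta^2)$, although a patrol of period $4L/\delta$ keeps
it bounded. Conversely, a window of order $ML/\delta^2$ keeps uncertainty
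bounded on every instance of load at most $1-\delta$ when $h/H$ is fixed in
$(0,1)$. An extra factor $\log M$ covers all $h$. We also construct a fixed,
lightly loaded environment, with nonuniform rates, in which every given window
fails once the sampling grid is fine enough.
\end{abstract}

\section{Introduction}

In a persistent monitoring mission, a mobile sensor must return again and
again to points whose uncertainty grows while they are unobserved. Cassandras,
Ding and Lin \cite{CDL} formulated the task as an optimal control problem for
one agent on a segment. Since long missions are expensive to optimize, they
also proposed a Receding Horizon (RH) controller. It solves the same problem
over a window of length $H$, applies the solution for $h$ time units, and
starts again. With the velocity held constant within each window, they
observed costs within $5\%$ of the optimum in their examples
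\cite[Sec.~V]{CDL}.

In this paper we ask how far this observation can be turned into a guarantee.
We let the controller solve each window to global optimality, and we require
only that it keep uncertainty bounded. If uncertainty instead grows linearly,
the cost exceeds a bounded optimum by an arbitrarily large factor on long
missions. One might expect a window covering a few rounds of a good patrol to
be enough. We show that, with $M$ points and a fraction $\delta$ of spare
sensing capacity, the window may have to cover order $M/\delta$ rounds.

Later work on the one-dimensional problem has largely concerned parametrized
trajectories and their gradient-based optimization \cite{CLD,ZYAC}. RH methods
have been developed for monitoring on graphs, where the myopia of short windows
is recognized. It is addressed in \cite{WC} by optimizing the window length
and in \cite{RK} by augmenting the reward. We know of no earlier bound on the
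stabilizing window for the scheme of \cite{CDL}, beyond the evident need to
reach a point within the window. In model predictive control, stabilizing
horizons are estimated in \cite{G,GPSW,RA} under a controllability assumption,
for costs that vanish at an equilibrium. Our problem generally has no such
equilibrium, but we borrow from these papers the idea of using the optimality
of every tail of a plan. The advantage of executing half of each plan also
appears in \cite{GPSW}. For economic costs, RH control can remain suboptimal
for arbitrarily long horizons \cite{MG,SHMA}. Those examples concern average
performance, whereas ours concern divergence. Finally, it is classical that a
polling server loses capacity if its visits are too short relative to its
switchover times \cite{T}. Our lower bound shows that exact re-planning
produces such visits.

Our main contribution is a pair of matching bounds. For $M\ge33$ and
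$0<\delta\le1/2$, one instance requires $H=\Omega(ML/\delta^2)$ for every $h$
and every initial state (Theorem~\ref{thm:lower}). This order suffices on all
instances with spare capacity at least $\delta$ if $h/H$ is fixed in $(0,1)$,
and it suffices for all $h$ up to a factor $\log M$ (Theorem~\ref{thm:upper}).
The lower bound uses coincident points, which \cite{CDL} allows. We show
separately that a window proportional to $M$ can be necessary for evenly
spaced points, and that the constant-velocity controller can fail for every
window.

Section~\ref{sec:form} states the model. Section~\ref{sec:main} proves the two
bounds, and Section~\ref{sec:ex} gives the further examples.
Section~\ref{sec:ext} discusses extensions, and Section~\ref{sec:concl}
concludes.

\section{Receding Horizon Problem Formulation}\label{sec:form}

We use the model of \cite{CDL}. The agent has position $s(t)\in[0,L]$ with
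$|\dot s|\le1$. The sampling points are $0\le\alpha_1\le\dots\le\alpha_M\le L$,
with detection probabilities $p_i(s)=(1-|s-\alpha_i|/r)^+$. The uncertainty
$R_i\ge0$ changes at rate $A_i-Bp_i(s)$, where $0<A_i<B$, except that it stays
at zero when this rate would make it negative. Dividing all rates and
uncertainties by $B$ does not change the optimal controls. We therefore set
$B=1$ and write
\[
f_i(s)=A_i-p_i(s),\qquad \Lambda=\sum_{i=1}^M A_i<M .
\]
Along a trajectory, the uncertainty is given by the reflection formula
\begin{equation}\label{eq:refl}
R_i(t)=\max\Big\{R_i(0)+\int_0^t f_i,\ \max_{0\le t'\le t}\int_{t'}^t f_i\Big\}.
\end{equation}
Thus $R_i$ is monotone in its initial value and in its input, and
$R_i(t)\ge R_i(t')+\int_{t'}^t f_i$ for $t'\le t$. Two trajectories $s,\tilde s$
from the same state satisfy
\begin{equation}\label{eq:lip}
\tilde R_i(t)-R_i(t)\le\int_0^t\big(f_i(\tilde s)-f_i(s)\big)^+ .
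\end{equation}

The state is $x=(s,R_1,\dots,R_M)$, and we allow any initial position. Let
$\ell(x)=\sum_iR_i$, abbreviate $\ell(x(t))$ to $\ell(t)$, and define
\[
V_\tau(x)=\min\Big\{\int_0^\tau\ell(t)\,dt\ :\ x(0)=x\Big\}.
\]
The minimum exists by \eqref{eq:lip} and the Arzel\`a--Ascoli theorem. Problem
P1 of \cite{CDL} has optimal cost $V_T(x)/T$.

Fix $0<h\le H$. At time $t_k=kh$, in state $x_k$, the controller $\RH(H,h)$
chooses a minimizer for $V_H(x_k)$ and follows it until $t_{k+1}$. We call the
minimizer a \emph{plan} and the resulting trajectory a \emph{run}. Ties may be
broken arbitrarily. The controller is \emph{stabilizing} if $\ell$ is bounded
along every run, from every initial state.

The \emph{load} of an instance is the least total mass of a measure $\nu\ge0$
on $[0,L]$ such that
\begin{equation}\label{eq:load}
\int p_i\,d\nu\ge A_i,\qquad i=1,\dots,M.
\end{equation}
It is the fraction of time that sensing would require if travel were
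instantaneous. The $p_i$ are piecewise linear, so $\nu$ may be supported on
their finitely many breakpoints together with $0$ and $L$.

\section{Stability of the Receding Horizon Controller}\label{sec:main}

We first collect two tools, which compare the tails of a plan with periodic
patrols. We then prove the lower and upper bounds.

\subsection{Tail averages and periodic patrols}

Measure time from the start of a plan, and define its tail average
\[
m(t)=\frac1{H-t}\int_t^H\ell,\qquad m(H)=\ell(H).
\]
This function is continuous on $[0,H]$. Every tail of a plan is optimal for its
own horizon. Hence, for $\tau=H-t>0$,
\begin{equation}\label{eq:tail}
m(t)=\frac{V_\tau(x(t))}{\tau},\qquad \dot m(t)=\frac{m(t)-\ell(t)}{\tau}.
\end{equation}
An upper bound on $V_\tau/\tau-\ell$ therefore limits how fast $m$ can rise.

\begin{proposition}\label{prop:patrol}
Suppose the load is at most $1-\delta$, where $0<\delta<1$, and let
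$P=4L/\delta$. For every state $x$ and $\tau>0$,
\begin{equation}\label{eq:hold}
V_\tau(x)/\tau\le\ell(x)+\Lambda\min\{P,\,2\sqrt{L\tau}\}.
\end{equation}
If some $R_j\ge\tau$ in the state $x$, then also
\begin{equation}\label{eq:drain}
V_\tau(x)/\tau\le\ell(x)+(1+\Lambda)P-\delta\tau/4 .
\end{equation}
\end{proposition}

\begin{proof}
Take a finitely supported $\nu$ of mass $1-\delta$ satisfying \eqref{eq:load},
and fix $j$. Repeat a round trip of length $2L$, stopping for $P\nu(\{z\})$ at
each atom $z$ and for a further $\delta P/2$ at $\alpha_j$. The period is $P$.
Over a period, $\int f_i\le0$ for all $i$, and $\int f_j\le-\delta P/2$. Over
any shorter interval, $\int f_i\le A_iP$. By \eqref{eq:refl},
$R_i(t)\le R_i(0)+A_iP$ for all $t$. If $R_j(0)\ge\tau$, then $R_j$ is not
reflected on $[0,\tau]$, and
\[
R_j(t)\le R_j(0)+A_jP-\delta(t-P)/2 .
\]
Summing and averaging gives \eqref{eq:drain} and the first bound in
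\eqref{eq:hold}.

If $\tau<4L$, the second bound follows from $\dot\ell\le\Lambda$. Otherwise,
use round trips of period $Q=\sqrt{L\tau}\ge2L$, dividing the stopping time
$Q-2L$ in proportion to $\nu$. Now $\int f_i\le2LA_i$ over a period, so
$R_i(t)\le R_i(0)+A_i(Q+2Lt/Q)$. The last term has mean $2A_i\sqrt{L\tau}$ on
$[0,\tau]$.
\end{proof}

In particular, the optimal cost of P1 is bounded in $T$ when the load is below
one. If $\ell$ grows linearly along a run, the ratio of its cost to the optimum
is therefore $\Omega(T)$.

\subsection{Lower bound}

For $M\ge3$ and $0<\delta\le1/2$, let $I(M,\delta)$ be the instance with any
fixed $r\le L/4$ and
\[
\alpha_1=\dots=\alpha_{M-1}=0,\quad\alpha_M=L,\quad A_i=A=\frac{1-\delta}2 .
\]
Its load is $1-\delta$, and $1/4\le A<1/2$. We call the first $M-1$ points the
\emph{cluster}. Their uncertainties keep their initial order, so we may assume
that $q=\min_{i<M}R_i$ equals $R_1$.

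The scale of the bound has a simple explanation. Cycles of length $Q$ cost
about $MQ$ per unit time at the cluster. They also waste a fraction of about
$L/Q$ of the time in travel, and the planner pays for this waste for about $H$
time units. The balance is at $Q\approx\sqrt{LH/M}$, while stability needs $Q$
of order $L/\delta$. This is not a proof, because a run need not complete any
cycle that it plans: it could postpone its return at every step. We will
exclude this on average by using $V_H$ as a potential. The next estimate is
what we need for that purpose.

\begin{proposition}\label{prop:cluster}
On $I(M,\delta)$, let
\[
\beta(\tau)=\tfrac M2\min\{\tau,L^2/\tau\}+2\sqrt{ML\tau}.
\]
For every state $x$ and $\tau>0$, if $y=0$ or $L\le y\le\min\{q,\tau/6\}$, then
\[
V_\tau(x)/\tau\le\ell(x)+\beta(\tau)-(M-2)y/4 .
\]
\end{proposition}

\begin{proof}
Move to $0$ at full speed and remain there until time $t^\circ=2L+y$. Let
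$\varphi(t)=\frac12\min\{t,2L-t\}$. All rates are at most $1/2$, and the
cluster has $f_i\le-1/2$ on $[L,t^\circ]$. Since $y\le q$, we get
$R_i(t)\le R_i(0)+\varphi(t)$ for $i<M$ and $t\le t^\circ$. For
$t\le\min\{t^\circ,\tau\}$, it follows that
\[
\ell(t)-\ell(x)\le(M-1)\varphi(t)+\tfrac t2\le M\varphi(t)^++\sqrt{L\tau/2}.
\]
If $t^\circ\le\tau$, the middle expression also gives
\[
\ell(t^\circ)-\ell(x)\le\sqrt{L\tau/2}-(M-2)y/2 .
\]

If $\tau<8ML$, stay at $0$ after $t^\circ$. The further rise in $\ell$ is at
most $t/2$, whose mean on $[0,\tau]$ is at most $\sqrt{2ML\tau}$. If
$\tau\ge8ML$, let $Q=\sqrt{2L\tau/M}\ge4L$ and repeat a cycle that stops for
$Q/2$ at $0$ and for $Q/2-2L$ at $L$. Over a period, $\int f_i\le0$ for $i<M$
and $\int f_M\le2L$. Over a shorter interval, each integral is at most $Q/2$.
By \eqref{eq:refl}, the further rise is at most $MQ/2+2Lt/Q$, whose mean is
$\sqrt{2ML\tau}$.

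To finish, note that the mean of $\varphi^+$ is at most
$\frac12\min\{\tau,L^2/\tau\}$, that
$\sqrt{L\tau/2}+\sqrt{2ML\tau}\le2\sqrt{ML\tau}$, and that $t^\circ\le\tau/2$
when $y>0$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M\ge33$,
$0<\delta\le1/2$ and $0<h\le H$. Every run of $\RH(H,h)$ on $I(M,\delta)$, from
every initial state, satisfies
\[
\liminf_{t\to\infty}\frac{\ell(t)}t\ge
\begin{cases}
1/16, & H\le(M-1)L/8,\\
c\sqrt{ML/H}-\delta, & \text{otherwise.}
\end{cases}
\]
In particular, $\ell$ grows linearly whenever $H<c^2ML/\delta^2$.
\end{theorem}

\begin{proof}
Call $(L-r,L]$ the \emph{far range} and $[r,L-r]$ the \emph{gap}. The gap has
length at least $L/2$, and nothing is sensed from it. Let $T_F$ and $T_G$ be
the times spent in these two sets during $[0,T]$. Since $\ell$ is Lipschitz, it
is enough to consider multiples $T$ of $h$. Terms written $O(1)$ are bounded as
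$T\to\infty$.

\emph{Step 1: Short windows.} Suppose $H\le(M-1)L/8$. Let $z=r(1-A)$, the zero
of $f_1$. We claim that an optimal trajectory with horizon at most $H$ that
starts in $[0,z]$ stays there.

Otherwise, compare it with $\tilde s=\min\{s,z\}$, and let $e$ be its time in
the far range. By \eqref{eq:lip}, the cost of point $M$ rises by at most $He$.
For $i<M$ we have $\tilde R_i\le R_i$, strictly whenever $s>z$. Whenever $s$ is
in the far range, it has crossed the gap during its current excursion above
$z$, while $\tilde R_i$ has remained constant. At those times
$R_i-\tilde R_i\ge AL/2\ge L/8$. The cluster therefore saves strictly more than
$(M-1)Le/8\ge He$. This contradiction proves the claim.

If the run ever enters $[0,z]$, it stays there, and $R_M$ grows at rate $A$.
If it never does, then $R_1(T)\ge AT_F$ and $R_M(T)\ge(AT-T_F)^+$, so
$\ell(T)\ge A^2T$. This proves the first case.

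From now on $H>(M-1)L/8$, so $H\ge4L$ and $H\ge ML/12$. Set
\[
y=1536\sqrt{LH/M}\ge L,\qquad Y=384\,y .
\]
Steps 2 and 3 show that the run satisfies
\begin{equation}\label{eq:rare}
\big|\{t\le T:q(t)\ge Y\}\big|\le\tfrac5{32}T+O(1).
\end{equation}

\emph{Step 2: Proof of \eqref{eq:rare} for $H<192y$.} We claim that if
$q\ge H$ at the start of a window, the only plan is the direct return
$\bar s(t)=(s(0)-t)^+$. Any trajectory has $s\ge\bar s$, so the functions
\begin{align*}
D_1(t)&=\int_0^t\big(p_1(\bar s)-p_1(s)\big),\\
D_M(t)&=\int_0^t\big(p_M(s)-p_M(\bar s)\big)
\end{align*}
are nonnegative and nondecreasing. No cluster point empties within the window.
By \eqref{eq:lip}, the cost of $s$ exceeds that of $\bar s$ by at least
$\int_0^H[(M-1)D_1-D_M]$.

Let $t^\circ=s(0)$ be the time at which $\bar s$ reaches $0$. If $s(0)\le r$,
then $D_M(t^\circ)=0$. Otherwise, let $\varepsilon\le L$ be the lag $s-\bar s$
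at time $t^\circ-r$, when $\bar s=r$. The lag is at most $\varepsilon$ before
that time, which gives $D_M(t^\circ-r)\le\varepsilon$. During the next $r$ time
units, $s$ can be in the far range only if $\varepsilon>L-3r\ge r$. Hence
$D_M(t^\circ)\le2\varepsilon$. Also, $s$ reaches each level in $[0,r]$ at least
$\varepsilon$ later than $\bar s$, which gives $D_1(2L)\ge\varepsilon$.

After $t^\circ$ we have $\dot D_M=p_M(s)\le1-p_1(s)=\dot D_1$. In both cases,
therefore, $D_M(t)\le2D_1(2L)+D_1(t)$ for all $t$. Since $H\ge4L$, this yields
$\int_0^HD_M\le5\int_0^HD_1$. A plan must thus have $D_1\equiv0$, which forces
$s=\bar s$ and proves the claim.

As long as $q\ge H$ at consecutive planning times, the run returns directly to
$0$. Meanwhile $q$ rises by at most $L/2$ and then falls at rate at least
$1/2$. A step that starts with $q<H$ keeps $q<3H/2$. Hence $q<2H<Y$ from some
time on.

\emph{Step 3: Proof of \eqref{eq:rare} for $H\ge192y$.} Let $E=8\sqrt{MLH}$.
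Since $ML\le12H$, we have $\beta\le E/2$ on $(0,H]$ and
\[
\int_0^H\frac{\beta(\tau)}\tau\,d\tau\le ML+4\sqrt{MLH}\le E .
\]
Consider the plan chosen at $t_k$, and let
\[
S_k=\{t\in[0,h]:q(t)\ge y,\ t\le H-6y\}.
\]
Apply \eqref{eq:tail} and Prop.~\ref{prop:cluster}, noting that
$(M-2)y/4\ge My/12=16E$. For every $t\in[0,h]$, we obtain
\begin{equation}\label{eq:terminal}
\ell(H)\le m(t)+E\le\ell(t)+\tfrac32E-16E\,\mathbf 1_{S_k}(t).
\end{equation}
From $x_{k+1}$, one may finish the old plan and then act optimally for $h$ more
time units. By Prop.~\ref{prop:cluster} and \eqref{eq:terminal},
\begin{align*}
V_H(x_{k+1})-V_H(x_k)&\le\int_0^h\big[\ell(H)+\tfrac12E-\ell(t)\big]\,dt\\
&\le2Eh-16E\,|S_k| .
\end{align*}
Summing over $k<T/h$ and using $V_H\ge0$ gives $\sum_k|S_k|\le T/8+O(1)$. The
times $t>H-6y$ form a fraction at most $6y/H\le1/32$ of $[0,h]$. Since
$Y\ge y$, \eqref{eq:rare} follows.

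\emph{Step 4: Time lost in travel.} If $T_F\le7T/32$, then
$R_M(T)\ge AT-T_F\ge T/32$. Otherwise, by \eqref{eq:rare}, the agent spends at
least $T/16-O(1)$ in the far range with $q<Y$.

Let $N$ count the maximal subintervals of $[0,T]$ on which $s\ge r$ and the far
range is visited. On each of them $\dot q=A\ge1/4$, so $q<Y$ for at most $4Y$
time units. Hence $N\ge T/(64Y)-O(1)$. Each of these intervals, except possibly
the first and last, contains two crossings of the gap. Thus $T_G\ge(N-2)L$, and
\begin{align*}
R_1(T)+R_M(T)&\ge2AT-(T-T_G)\\
&\ge\Big(\frac L{64Y}-\delta\Big)T-O(1).
\end{align*}
Here $L/(64Y)\le1/32$, and $L/(64Y)=c\sqrt{ML/H}$ with
$1/c=64\cdot384\cdot1536$. This completes the proof.
\end{proof}

\begin{remark}
We have not tried to optimize $c$, so the second case is informative as an
order of growth. Steps 3 and 4 use only $M\ge3$, $H\ge ML/12$ and $H\ge192y$.
Hence three points already give divergence for $C'L\le H\le c'L/\delta^2$, with
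absolute constants $C',c'>0$.
\end{remark}

\subsection{Upper bound}

We now allow arbitrary positions, rates and sensing range. The instance enters
the bound only through $L$, $\delta$ and $\Lambda$. Note that $I(M,\delta)$ has
$M/4\le\Lambda<M/2$.

\begin{theorem}\label{thm:upper}
Suppose the load is at most $1-\delta$, where $0<\delta<1$. Let
$H_0=(1+\Lambda)L/\delta^2$ and $\eta=\min\{h,H-h\}$. Then $\RH(H,h)$ is
stabilizing under either of the following conditions:
\begin{enumerate}
\item[(i)] $\eta>0$ and $H\ge16\,\big(4+\ln(H/\eta)\big)H_0$;
\item[(ii)] $H\ge32\,\big(7+\ln(1+\Lambda)\big)H_0$.
\end{enumerate}
In particular, $H\ge76H_0$ suffices when $h=H/2$.
\end{theorem}

\begin{proof}
Write $K=1+\Lambda$, $P=4L/\delta$ and $\tau_0=L/\delta^2\le H$, and set
$\xi=\ln(H/\max\{\eta,\tau_0\})$. Both conditions imply
\begin{equation}\label{eq:cond}
H\ge16(4+\xi)H_0 .
\end{equation}
This is immediate for (i). For (ii), put $v=H/H_0$ and use $\xi\le\ln v+\ln K$
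and $16\ln v\le v/2+40$.

Suppose some $R_j\ge H$ in the state $x_k$. Then $R_j(t)\ge H-t$ along the
plan. By \eqref{eq:tail}--\eqref{eq:drain}, $\dot m(t)\le g(H-t)-\delta/4$,
where
\[
g(\tau)=\min\big\{KP/\tau,\ 2\Lambda\sqrt{L/\tau}+\delta/4\big\}.
\]
We have $\int_0^{\tau_0}g\le KP$, and hence $\int_\eta^Hg\le KP(1+\xi)$. Also
$(H-h)\int_{H-h}^Hg\le hKP$. Integrating $\dot m$, and using $H-\eta\ge h$,
gives
\begin{align}
(H-h)\,m(h)&\le(H-h)\big(m(0)-\delta h/4\big)+hKP,\label{eq:m1}\\
m(H-\eta)&\le m(0)-\delta h/4+KP(1+\xi).\label{eq:m2}
\end{align}

Let $t^*$ minimize $\ell$ over the part $[H-\eta,H]$ of the plan. Then
$t^*\ge h$, $\ell(t^*)\le m(H-\eta)$ and $(H-t^*)\ell(t^*)\le\int_{t^*}^H\ell$.
From $x_{k+1}$, follow the old plan until $t^*$, and apply \eqref{eq:hold} to
the remaining $H+h-t^*\le2h$ time units. This gives
\[
V_H(x_{k+1})\le(H-h)\,m(h)+h\,m(H-\eta)+2hKP .
\]
Since $Hm(0)=V_H(x_k)$, \eqref{eq:cond}--\eqref{eq:m2} yield
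\[
V_H(x_{k+1})-V_H(x_k)\le h\big[KP(4+\xi)-\delta H/4\big]\le0 .
\]

If instead all $R_i<H$ in the state $x_k$, then $|\dot R_i|\le1$ gives
$V_H(x_{k+1})\le3MH^2$. Thus $V_H(x_k)\le\max\{V_H(x_0),3MH^2\}$ for all $k$.
Finally, $V_H(x)\ge H(\ell(x)-MH)$, so $\ell$ is bounded at the planning times,
and hence at all times.
\end{proof}

Together, the two theorems determine the worst-case window. Fix
$h/H\in(0,1)$, and let $M\ge33$ and $0<\delta\le1/2$. The infimum of the
windows that stabilize all $M$-point instances on $[0,L]$ of load at most
$1-\delta$ is $\Theta(ML/\delta^2)$. Only the upper constant depends on $h/H$.

\section{Examples}\label{sec:ex}

The experiments of \cite{CDL} use evenly spaced points and a constant velocity
in each window. We examine these two features in turn. In the first two
examples, $\alpha_i=(i-1)\Delta$ with $\Delta=L/(M-1)$. Their loads stay
bounded away from one, so Theorem~\ref{thm:upper} shows that the linear
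dependence on $M$ obtained below is sharp for $h=H/2$.

\textbf{Identical points.} We choose the common rate so that an agent at the
midpoint keeps up with every point except the two ends.

\begin{proposition}\label{prop:even}
Let $M\ge25$, $r=3L/4$, and $A_i=A=(L/4+\Delta)/r$ for all $i$. The load is at
most $7/8$. If $H\le(M-1)L/96$, then for every $h$ the run from $s(0)=L/2$ with
zero uncertainty never moves, and $\ell(t)=2\Delta t/r$.
\end{proposition}

\begin{proof}
Masses $2,1,1,2$ at $0,L/4,3L/4,L$ give $\int p_i\,d\nu=4-L/r=8/3$ for every
$i$. The load is therefore at most $9A/4=3/4+3/(M-1)\le7/8$.

Write $v=s-L/2$, and consider a window that starts with $v=0$ and $R_i=0$ for
$1<i<M$. Standing still preserves these conditions, so it is enough to show
that it is the unique plan. Let another trajectory spend time $e$ in
$\{|v|>L/4\}$. Since
\[
r(f_1+f_M)=2\Delta-(|v|-L/4)^+,
\]
it saves at most $He/3$ at the two end points.

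For $0\le j\Delta\le L/4$, the point at $(j+1)\Delta$ has rate $(v-j\Delta)/r$
for $v\in[j\Delta,L/4]$, and a nonnegative rate beyond. Whenever $v>L/4$, its
uncertainty is thus at least $(L/4-j\Delta)^2/(2r)$. The sum over $j$ is at
least $(L/4)^3/(6r\Delta)=(M-1)L/288$. The case $v<-L/4$ is symmetric.
Moreover, any departure from $v=0$ makes $R_2$ or $R_{M-1}$ positive while
$|v|<L/4$. The interior points therefore cost strictly more than
$(M-1)Le/288\ge He/3$.
\end{proof}

\textbf{Refining the grid in a fixed environment.} The rate in
Prop.~\ref{prop:even} is tuned to $M$. With a nonuniform rate profile, no such
tuning is needed, and the load can be arbitrarily small. Let $L=2$ and $r=1$.
For $0<\gamma\le1/4$, define
\begin{gather*}
a=\gamma^4/64,\qquad w=a^2/96,\qquad b=(\gamma-a)/w\ge2,\\
A(\alpha)=\max\{a,\ \gamma-b\alpha\}.
\end{gather*}
This continuous profile has a peak of width $w$ at the left end. We sample it
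by setting $A_i=A(\alpha_i)$. Masses $\gamma$ at $0,1,2$ show that the load is
at most $3\gamma$ for every $M$.

\begin{theorem}\label{thm:grid}
Fix $\gamma$, and let $M$ be large enough that $(b+1)\Delta\le\gamma/2$. If
$0<h\le H\le a^2M/128$, then every run of $\RH(H,h)$ that starts with zero
uncertainty satisfies $R_1(t)\ge\Delta t-1/2$. In particular, every fixed
window fails on all sufficiently fine grids.
\end{theorem}

\begin{proof}
We show that the run wastes only a bounded amount of sensing on point $2$,
while point $1$ needs strictly more sensing than point $2$.

The assumption on $M$ gives $\Delta<w$ and $A_2\ge\gamma/2$. Let
$z=1+\Delta-A_2\in[3/4,1-\gamma/2]$. Then $f_2<0$ exactly on $[0,z)$, and
$f_2(s)=s-z$ on $[\Delta,z]$. Define
\[
G(s)=\int_s^L(-f_2(u))^+\,du\le\frac{z^2}2,\qquad\sigma=R_2-G(s).
\]
Call a state \emph{committed} if $s\le z$ and $\sigma\le0$. From such a state,
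even the fastest exit to $z$ empties point $2$. Let
$\iota=\dot R_2-f_2(s)\ge0$ be the rate of wasted sensing. Almost everywhere,
$\iota>0$ requires $R_2=0$ and $s<z$, and
\begin{equation}\label{eq:sigma}
\dot\sigma=f_2(s)(1-\dot s)+\iota\qquad\text{when }s\le z .
\end{equation}

\emph{Step 1: Committed states.} The following facts hold along any trajectory
that starts with zero uncertainty.

(a) A committed state remains committed while $s\le z$. Indeed, $\sigma>0$
implies $R_2>0$, and then $\dot\sigma\le0$ by \eqref{eq:sigma}.

(b) From a committed state, each $R_i$ with $\Delta\le\alpha_i\le w$ vanishes
within $3$ time units. These points have $f_i\le f_2$, so $R_i\le R_2$, and it
is enough to treat $R_2$. While $s\le3z/4$, it falls at rate at least $z/4$.
Within time $2$, either it vanishes or the agent is in a committed state with
$s\in[3z/4,z]$. In the latter case $R_2\le(z-s)^2/2$, and any motion removes
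this amount within a further time $z-s$.

(c) In a committed state, $R_i=0$ whenever $w<\alpha_i\le z$. Such a point has
$p_i\ge(\gamma/2)p_2$ on $[0,L]$. With $\kappa=a/A_2\le2a/\gamma\le\gamma/4$,
this gives $f_i\le\kappa f_2-(\gamma/4)p_2$. If the state at time $t$ is
committed, then $R_2(t)\le1/2$, and $p_2\ge\gamma/4$ during the preceding
$\gamma/4$ time units. On that interval $f_i\le a-\gamma^2/8<0$. For any
earlier $t'\ge0$,
\[
\int_{t'}^tf_i\le\kappa R_2(t)-(\gamma/4)^3\le a/\gamma-\gamma^3/64=0 .
\]
Now \eqref{eq:refl} gives $R_i(t)=0$.

\emph{Step 2: A committed plan moves to $z$ at full speed.} Consider a tail of
a plan that starts in a committed state, and relabel its time interval as
$[0,\tau]$. Let $d(t)=\min\{s(0)+t,z\}-s(t)\in[0,1]$ until the first visit to
$z$, and $d(t)=0$ afterwards. We must show that $d\equiv0$. The trajectory
$\tilde s=s+ad/4$ is feasible. By (a), its state is committed wherever $d>0$.

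Let $\lambda_i(t)$ be the time from $t$ to the first zero of $\tilde R_i$ in
$[t,\tau]$, or $\tau-t$ if there is none. If $t'$ is the last zero of
$\tilde R_i$ in $[0,t]$, or $0$ if there is none, then
$\tilde R_i(t)-R_i(t)\le\int_{t'}^t(f_i(\tilde s)-f_i(s))$. Integrating in $t$
and exchanging the integrals gives
\begin{equation}\label{eq:sub}
\int_0^\tau(\tilde R_i-R_i)\le\int_0^\tau\lambda_i\,\big(f_i(\tilde s)-f_i(s)\big).
\end{equation}
Fix $t\in(0,\tau)$ with $d(t)>0$, and put $\mu=\min\{a/4,\tau-t\}$. We bound
the integrands on the right of \eqref{eq:sub}, in units of $ad(t)/4$.
\begin{itemize}
\item Point $1$ contributes at most
$\tau-t\le\max\{1,4H/a\}\,\mu<a\mu/(8\Delta)$.
\item By (b), the points in $[\Delta,w]$ together contribute at most
$(w/\Delta)(12/a)\mu=a\mu/(8\Delta)$.
\item By (c), the points in $(w,z]$ contribute zero.
\item The points beyond $z$ contribute nonpositive amounts. At least
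$a/(4\Delta)$ of them have $\alpha_i-s(t)\in[1-a/2,1]$. For these,
$f_i(\tilde s)>0$ at all times less than $a/4$ from $t$. Hence
$\lambda_i(t)\ge\mu$, and each contributes at most $-\mu$.
\end{itemize}
The sum is strictly negative, so optimality forces $d\equiv0$.

\emph{Step 3: Divergence.} By Step 2, the run has $\dot s=1$ almost everywhere
on $\{\sigma<0\}$. Outside this set, $\iota=0$ almost everywhere. By
\eqref{eq:sigma}, $\iota$ is therefore the derivative of $\min\{\sigma,0\}$,
and $\int_0^\infty\iota\le G(s(0))\le1/2$. It follows that
$\int_0^tf_2\ge-1/2$. Since $f_1-f_2\ge(b-1)\Delta\ge\Delta$, we conclude that
$R_1(t)\ge\int_0^tf_1\ge\Delta t-1/2$.
\end{proof}

\textbf{Constant velocity within a window.} Finally, restrict each plan to the
form $s+ut$, with $|u|\le1$ and $s+uH\in[0,L]$. This is the simplification of
\cite{CDL}, with the position constraint imposed over the whole window.
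Theorem~\ref{thm:upper} has no counterpart for this controller.

\begin{proposition}\label{prop:const}
Place two points at $0$ and $L$, both with rate $A$, where $L>3r$ and
$A(L-3r)^2>r^2$. The load is $2A$. For every $0<h\le H$, the constant-velocity
controller started at $s(0)=0$ never senses the point at $L$.
\end{proposition}

\begin{proof}
Let $z=r(1-A)$ and $s\le z$. It is enough to show that any $u$ with $s+uH>z$ is
strictly worse than $u=0$. Such a $u$ strictly increases the cost of the first
point, which settles the case $s+uH\le L-r$. Otherwise $uH>L-2r$, so $e=r/u$
satisfies $(H-e)/e>(L-3r)/r$. The first point is out of range after time $e$,
which costs at least $A(H-e)^2/2$. The second point is in range for at most the
last $e$ time units, which saves at most $e^2/2$. By the assumption on $A$, the
cost exceeds the saving.
\end{proof}

The second example of \cite{CDL} has $L=100$, $r=4$ and, after normalization,
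$A=1/300$. These values satisfy the hypotheses. If only the two end points of
that example are sampled, the load is $1/150$, yet the constant-velocity
controller diverges for every window.

\section{Extensions}\label{sec:ext}

The proof of Theorem~\ref{thm:upper} uses the geometry only through
Prop.~\ref{prop:patrol}. It therefore applies to several agents in a compact
convex region of any dimension, with the joint detection probability of
\cite{CDL}. In that setting, let $\nu$ be a finitely supported measure on joint
positions, of mass at most $1-\delta$, that satisfies \eqref{eq:load}. One then
replaces $2L$ by a time within which the team can leave any joint position,
visit every atom of $\nu$ and any one sampling point, and return.

We have not determined whether the factor $\ln(1+\Lambda)$ is needed when $h/H$
approaches $0$ or $1$. We also do not know whether Theorem~\ref{thm:grid} holds
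for some constant rate profile. Controllers with terminal costs or variable
windows, such as those of \cite{RK,WC}, are outside the scope of our lower
bounds.

\section{Conclusions}\label{sec:concl}

For one agent on a segment, we have shown that exact receding horizon control
without a terminal cost needs a worst-case window of order $ML/\delta^2$ merely
to keep uncertainty bounded. This holds for $M\ge33$ and $0<\delta\le1/2$, and
the order is sharp when a fixed fraction in $(0,1)$ of each plan is executed.
These results do not contradict the experiments of \cite{CDL}. They show that a
general guarantee for that scheme requires a window that grows with the number
of sampling points and with the load, and that no window provides one when the
velocity is held constant.

\end{document}
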